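# A Classification of $\mathcal H$-Consistent Losses for Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which supremum-based margin losses are $\mathcal H$-consistent for the adversarial $0/1$ loss, with no assumption on the distribution. Our results cover every hypothesis set of finite VC dimension that has a free output scale and bias and approximates affine functions. This includes every fixed fully connected ReLU or sigmoid architecture. For a continuous, non-increasing, everywhere positive loss $\phi$ with $\phi(+\infty)=0$, the answer does not depend on the hypothesis set. Consistency holds if and only if $\phi$ is bounded and $\phi(t)+\phi(-t)\ge\phi(-\infty)$ for all $t$, with strict inequality at $t=0$. It then holds with a tight linear bound.

For the logistic loss and many others, we prove that the failure does not diminish as the model grows. Every such hypothesis set admits a distribution on which all sufficiently accurate surrogate minimizers have excess error at least a constant that depends only on the loss. This also holds without perturbations. Finally, with no bound on the VC dimension, we prove that these losses can be $\mathcal H$-consistent under $\ell_2$ perturbations only if $\mathcal H$ already attains the adversarial Bayes risk.

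## 1. Introduction

Adversarial training selects a predictor from a hypothesis set $\mathcal H$ by minimizing the worst value of a surrogate loss over small perturbations of each input (Madry et al., 2018). The surrogate is *$\mathcal H$-consistent* if this procedure also minimizes the adversarial error over $\mathcal H$, whatever the distribution.

Bao et al. (2020) and Awasthi et al. (2021a,b) studied this property through its one-point version, *$\mathcal H$-calibration*. Awasthi et al. (2021b) showed that convex losses are not calibrated for most hypothesis sets, and that the supremum-based $\rho$-margin loss is calibrated for every symmetric one. Their consistency results, however, require some predictor in $\mathcal H$ to have zero adversarial error. Calibration alone is not enough: for linear models of unit norm, no continuous margin loss is consistent (Awasthi et al., 2021a).

The problem has since been solved for the set of all measurable functions. Following Meunier et al. (2022), Frank and Niles-Weed (2023) proved that $\phi$ is consistent in that case exactly when $\inf_t[\phi(t)+\phi(-t)]<2\phi(0)$, and Frank (2025) gave rates. Li and Telgarsky (2023) showed, in the same unrestricted setting, that the logistic loss becomes consistent if the threshold is tuned after training.

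For restricted sets, the main tools are $\mathcal H$-consistency bounds (Awasthi et al., 2022; Zhong, 2025). These contain distribution-dependent *minimizability gaps*, so they do not decide whether consistency holds. In standard classification, convex losses are known to fail for linear models (Long and Servedio, 2010; Ben-David et al., 2012). Nguyen et al. (2009) and Kitagawa et al. (2021) single out hinge-type losses by requiring consistency for all quantizers, or for all constraints on the decision region. These results do not settle the question for a given architecture, because consistency is not monotone in $\mathcal H$. A larger class may fit a counterexample built for a smaller one.

**Our Contributions.** We divide all continuous non-increasing losses into three types, according to where $\phi(t)+\phi(-t)$ is minimized (Definition 4). For calibrated losses, and for the hypothesis sets of finite VC dimension described above, the outcome is as follows.

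| Type | Example | $\mathcal H$-consistent for |
|---|---|---|
| saturating | $\rho$-margin loss, shifted sigmoid | every $\mathcal H$ (Theorem 9) |
| truncating | $\rho$-margin loss with a linear tail | some $\mathcal H$ but not all (Theorem 10) |
| graded | $\rho$-margin loss plus any positive multiple of the logistic loss | no $\mathcal H$ (Theorem 6) |

Our main results are the negative ones. They also apply to the logistic, exponential and squared hinge losses, which are graded. Theorem 6 holds even after threshold tuning. Theorem 7 bounds the failure from below by a constant that is independent of the architecture, the dimension and the perturbation radius. Theorem 12 shows that, without any capacity assumption, consistency forces zero adversarial approximation error.

The proofs rest on one observation. Two conflicting examples of equal weight express no preference between the labels under the $0/1$ loss, but they pin the value of a surrogate minimizer. As a result, a different level set of that minimizer realizes a new labeling. Consistency is therefore a closure property of $\mathcal H$, and we show that repeated use of it generates all labelings.

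## 2. Preliminaries

We largely follow the notation of Awasthi et al. (2021b). Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with $d\ge2$. The input space $\mathcal X$ is its closed unit ball, and $\mathcal Y=\{-1,+1\}$. For a loss $\ell$ and a distribution on $\mathcal X\times\mathcal Y$, write
$$\mathcal R_\ell(f)=\mathbb E[\ell(f,\mathbf x,y)],\qquad \mathcal R^*_{\ell,\mathcal H}=\inf_{f\in\mathcal H}\mathcal R_\ell(f),\qquad \Delta\mathcal R_\ell(f)=\mathcal R_\ell(f)-\mathcal R^*_{\ell,\mathcal H}.$$

**Definition 1 ($\mathcal H$-consistency).** A loss $\ell_1$ is *$\mathcal H$-consistent* with respect to $\ell_2$ if, for every distribution and every sequence $(f_n)$ in $\mathcal H$,
$$\Delta\mathcal R_{\ell_1}(f_n)\to0\implies\Delta\mathcal R_{\ell_2}(f_n)\to0 .$$

**Definition 2 ($\mathcal H$-calibration).** A loss $\ell_1$ is *$\mathcal H$-calibrated* with respect to $\ell_2$ if this implication holds for every distribution whose marginal on $\mathcal X$ is a point mass.

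Definition 2 restates the non-uniform calibration of Steinwart (2007) in terms of sequences.

## 3. Adversarially Robust Classification

Fix a radius $\gamma\in[0,1)$. The case $\gamma=0$ is standard classification. Let $\underline f(\mathbf x)$ and $\overline f(\mathbf x)$ be the infimum and supremum of $f$ on the closed ball of radius $\gamma$ around $\mathbf x$. The adversarial $0/1$ loss is
$$\ell_\gamma(f,\mathbf x,+1)=\mathbb 1_{\underline f(\mathbf x)\le0},\qquad \ell_\gamma(f,\mathbf x,-1)=\mathbb 1_{\overline f(\mathbf x)\ge0}.$$

A *margin loss* is a continuous non-increasing function $\phi\colon\mathbb R\to\mathbb R_+$. We extend it to $\pm\infty$ by limits and subtract a constant so that $\phi(+\infty)=0$. Its supremum-based surrogate is
$$\tilde\phi(f,\mathbf x,y)=\sup_{\|\mathbf x'-\mathbf x\|\le\gamma}\phi(yf(\mathbf x')).$$
This equals $\phi(\underline f(\mathbf x))$ for $y=+1$ and $\phi(-\overline f(\mathbf x))$ for $y=-1$. Calibration and consistency of $\tilde\phi$ always refer to the target $\ell_\gamma$.

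**Definition 3 (Admissible hypothesis sets).** A set $\mathcal H$ of continuous functions $\mathbb R^d\to\mathbb R$ is *admissible* if

1. $\alpha f+\beta\in\mathcal H$ for all $f\in\mathcal H$, $\alpha\ge0$ and $\beta\in\mathbb R$; and
2. every affine function is a uniform limit, on the ball of radius $2$, of members of $\mathcal H$.

Its VC dimension is that of the family of sets $\{\mathbf x\in\mathcal X: f(\mathbf x)>0\}$.

The following sets are admissible and have finite VC dimension:

- the affine functions $\mathcal H_{\rm aff}$, and polynomials of degree at most $k$, for any $k\ge1$;
- generalized linear models with a free link, $\mathcal H_{\rm glm}=\{\mathbf x\mapsto g(\mathbf w\cdot\mathbf x)\}$, where $\mathbf w\in\mathbb R^d$ and $g$ is continuous and non-decreasing;
- fully connected ReLU or sigmoid networks of any fixed depth and widths, with biases, a linear output unit and unconstrained weights.

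For networks, condition 2 follows by using one unit per layer near a point where the activation has a nonzero derivative. Their VC dimension is finite by Bartlett et al. (2019) and Karpinski and Macintyre (1997).

**Definition 4 (Types of losses).** Let $\sigma(t)=\phi(t)+\phi(-t)$. Let $s$ be the minimum of $\sigma$ on $[0,+\infty]$, and let $\tau$ be its largest minimizer. We call $\phi$

- *saturating* if $\tau=+\infty$, that is, if $\phi$ is bounded and $\sigma(t)\ge\phi(-\infty)$ for all $t$;
- *truncating* if $\tau<\infty$ and $\phi(\tau)=0$;
- *graded* if $\tau<\infty$ and $\phi(\tau)>0$.

A graded loss is *strictly graded* if it is strictly decreasing wherever it is positive, and either $2\phi(0)>s$ or $\phi$ has a negative derivative at $0$.

The $\rho$-margin loss $\phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$ is saturating. So is every bounded margin loss that is quasi-concave even in the sense of Bao et al. (2020). The hinge loss and $\phi_\rho(t)+\max\{0,-t-\rho\}$ are truncating. The logistic, exponential and squared hinge losses are strictly graded, as is $\phi_\rho(t)+\kappa\log(1+e^{-t})$ for every $\kappa>0$.

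Let $C_\eta(t)=\eta\phi(t)+(1-\eta)\phi(-t)$ and $C^*_\eta=\inf_tC_\eta(t)$. Since $C_\eta(t)+C_\eta(-t)=\sigma(t)$, we have $C^*_\eta\le s/2$. Monotonicity of $\phi$ gives
$$\eta\phi(u)+(1-\eta)\phi(-v)\ge C_\eta(t)\qquad\text{whenever }u\le t\le v.\tag{1}$$

For admissible sets, calibration is governed by the condition of Frank and Niles-Weed (2023).

**Proposition 5.** *Let $\mathcal H$ be admissible. Then $\tilde\phi$ is $\mathcal H$-calibrated if and only if $2\phi(0)>s$.*

**Proof.** Consider a single input $\mathbf x$ whose label is $+1$ with probability $\eta$. By symmetry, assume $\eta\ge\frac12$. Since $\mathcal H$ contains the constants, (1) shows that the minimal surrogate risk is $C_\eta^*$.

If $2\phi(0)=s$ and $\eta=\frac12$, then $f=0$ minimizes the surrogate risk. Its adversarial risk is $1$, whereas the minimum is $\frac12$.

Now suppose that $2\phi(0)>s$ and that $f$ is not optimal for $\ell_\gamma$. If $\eta=\frac12$, then $\underline f(\mathbf x)\le0\le\overline f(\mathbf x)$, so the surrogate risk is at least $\phi(0)>s/2$. If $\eta>\frac12$, then $t=\underline f(\mathbf x)\le0$, so the surrogate risk is at least
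$$C_\eta(t)=(2\eta-1)\phi(t)+(1-\eta)\sigma(t)\ge(2\eta-1)\phi(0)+(1-\eta)s>s/2.$$
Both lower bounds are independent of $f$ and exceed $C^*_\eta$. ∎

All the examples in the table of Section 1 satisfy this condition. Calibration therefore does not distinguish the three types.

## 4. $\mathcal H$-Consistency Analysis

### 4.1 Negative results

We first show that no graded loss is consistent for any admissible set of finite VC dimension.

**Theorem 6.** *Let $\mathcal H$ be admissible with finite VC dimension, and let $\phi$ be graded. There are a finitely supported distribution and $\delta>0$ such that, for all $f\in\mathcal H$,*
$$\Delta\mathcal R_{\tilde\phi}(f)<\delta\implies\min_{\beta\in\mathbb R}\Delta\mathcal R_{\ell_\gamma}(f+\beta)>0 .$$
*In particular, $\tilde\phi$ is not $\mathcal H$-consistent.*

The proof is in Appendix A.2. For convex losses, this failure is different from the failure of calibration. The latter comes from a tie, and threshold tuning removes it for unrestricted predictors (Li and Telgarsky, 2023). Here every accurate minimizer is suboptimal at every threshold.

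One might still expect the worst-case excess error to tend to zero as the model grows. The next theorem shows that it does not.

**Theorem 7.** *For every strictly graded $\phi$ there is a constant $c_\phi>0$, depending only on $\phi$, with the following property. For every $d\ge2$, every norm, every $\gamma\in[0,1)$ and every admissible $\mathcal H$ of finite VC dimension, there are a finitely supported distribution and $\delta>0$ such that, for all $f\in\mathcal H$,*
$$\Delta\mathcal R_{\tilde\phi}(f)<\delta\implies\Delta\mathcal R_{\ell_\gamma}(f)\ge c_\phi .$$

The proof is in Appendix A.4; we do not optimize $c_\phi$. Thus any distribution-independent bound $\Delta\mathcal R_{\ell_\gamma}\le\Gamma(\Delta\mathcal R_{\tilde\phi})$ with $\Gamma$ non-decreasing must have $\Gamma(0^+)\ge c_\phi$. For these losses, correction terms such as minimizability gaps are unavoidable at every network size.

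For $\gamma>0$, the distributions in both proofs have deterministic labels. Neither theorem depends on counting a zero score as an error. Indeed, on a finite support, the risk of $f$ under the convention $\operatorname{sign}(0)=+1$ equals $\mathcal R_{\ell_\gamma}(f+\beta)$ for all small $\beta>0$, and the surrogate risk is continuous in $\beta$.

Theorem 7 extends to multi-class training with cross-entropy. Here an example is an error if, at some perturbed input, its label does not have the strictly largest score.

**Corollary 8.** *Let $k\ge2$, and let $\mathcal F$ be a set of continuous maps $(f_1,\dots,f_k)\colon\mathbb R^d\to\mathbb R^k$ that is closed under adding constant vectors. Suppose that $\mathcal H=\{f_1-f_2\}$ is admissible with finite VC dimension. Then the conclusion of Theorem 7 holds for $\mathcal F$ and the supremum-based softmax cross-entropy, with an absolute constant.*

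**Proof.** Take the distribution of Theorem 7 for $\mathcal H$ and the logistic loss, and rename the labels $+1,-1$ as $1,2$. The multi-class surrogate risk and error are at least the corresponding binary risks of $f_1-f_2$. Both converge to these binary risks when the other biases tend to $-\infty$. Hence the minimal risks agree, and each multi-class excess risk is at least its binary counterpart. The implication of Theorem 7 carries over. ∎

### 4.2 Positive results

For saturating losses, calibration implies consistency on all distributions.

**Theorem 9.** *Let $\mathcal H$ be admissible, and let $\phi$ be saturating with $2\phi(0)>s$. For every distribution, $\mathcal R^*_{\tilde\phi,\mathcal H}=s\,\mathcal R^*_{\ell_\gamma,\mathcal H}$, and every $f\in\mathcal H$ satisfies*
$$\Delta\mathcal R_{\ell_\gamma}(f)\le\frac{\Delta\mathcal R_{\tilde\phi}(f)}{2\phi(0)-s}.\tag{2}$$
*The constant cannot be improved for any such $\mathcal H$.*

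The proof, in Appendix A.5, averages over random thresholds. Such representations are classical, and Li and Telgarsky (2023) use one for adversarial risks. The proof also uses closure under scaling, as in Long and Servedio (2013). For all measurable functions, linear bounds are due to Frank and Niles-Weed (2023) for $\phi_\rho$ and to Frank (2025) in general. Compared with Awasthi et al. (2021b, Section 5), Theorem 9 requires a free scale and bias but makes no assumption on the distribution.

For the remaining type, the answer depends on $\mathcal H$.

**Theorem 10.** *Let $\phi$ be truncating with $2\phi(0)>s$.*

1. *If $\mathcal H$ is admissible and closed under $f\mapsto\max\{-\tau,\min\{\tau,f\}\}$, then (2) holds. In particular, $\tilde\phi$ is $\mathcal H_{\rm glm}$-consistent.*
2. *The loss $\tilde\phi$ is not $\mathcal H_{\rm aff}$-consistent.*

The proof is also in Appendix A.5. Part 1 is an adversarial counterpart of the positive result of Kitagawa et al. (2021) for the hinge loss. Proposition 5 and Theorems 6 and 9 together give the following characterization.

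**Corollary 11.** *Let $\mathcal H$ be admissible with finite VC dimension. Let $\phi$ be a margin loss that is not truncating, for instance one that is everywhere positive. The following are equivalent:*

1. *$\tilde\phi$ is $\mathcal H$-consistent;*
2. *$\phi$ is bounded, $\phi(t)+\phi(-t)\ge\phi(-\infty)$ for all $t$, and $2\phi(0)>\phi(-\infty)$;*
3. *for some $C<\infty$, $\Delta\mathcal R_{\ell_\gamma}(f)\le C\,\Delta\mathcal R_{\tilde\phi}(f)$ for all distributions and all $f\in\mathcal H$.*

## 5. $\mathcal H$-Consistency and Approximation

The purpose of $\mathcal H$-consistency is to give a guarantee when $\mathcal H$ cannot attain the Bayes risk. We now drop the assumption on the VC dimension and show that strictly graded losses give no such guarantee.

We say that $\mathcal H$ *separates* a pair $(P,N)$ of finite subsets of $\mathcal X$ if some $f\in\mathcal H$ has $\underline f>0$ on $P$ and $\overline f<0$ on $N$. For any function to do so, the pair must be *feasible*, meaning that $\|\mathbf a-\mathbf c\|>2\gamma$ for all $\mathbf a\in P$ and $\mathbf c\in N$. Let $\mathcal H_{\rm all}$ be the set of all Borel functions.

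**Theorem 12.** *Let $\gamma\in(0,1)$, and let the norm be strictly convex, for example $\ell_2$. Let $\mathcal H$ be admissible, and suppose that $\tilde\phi$ is $\mathcal H$-consistent for some strictly graded $\phi$. Then $\mathcal H$ separates every feasible pair. Moreover,*
$$\mathcal R^*_{\ell_\gamma,\mathcal H}=\mathcal R^*_{\ell_\gamma,\mathcal H_{\rm all}}$$
*for every distribution that gives no mass to the boundary of $\mathcal X$.*

The proof is in Appendix A.6. It uses consistency only at the given radius and only on finitely supported distributions.

## 6. Conclusion

For models of finite VC dimension with a free scale and bias, the location of the minimum of $\phi(t)+\phi(-t)$ determines whether a calibrated loss is consistent always, sometimes or never. The $\rho$-margin loss is always consistent, without a realizability assumption. Adding any positive multiple of the logistic loss preserves its calibration but destroys its consistency for all these models. We have not characterized the hypothesis sets for which a given truncating loss is consistent, and our results do not cover norm-constrained sets.

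## Appendix A. Deferred Proofs

Throughout, $\mathcal H$ is admissible. A *sample* is a finite list of labeled points with positive weights, repetitions allowed. Its risks are weighted sums, and dividing by its total weight gives a distribution. A function is *optimal* for a sample if it minimizes the adversarial risk over $\mathcal H$. This risk takes finitely many values, so consistency implies:

> **(C)** For every sample, there are optimal functions whose surrogate risk is arbitrarily close to the infimum over $\mathcal H$.

By *exchanging labels* we mean reversing all labels and replacing $\mathcal H$ by $-\mathcal H$. This preserves admissibility and all risks.

Points $\mathbf b,\mathbf b'\in\mathcal X$ *conflict* if $\|\mathbf b-\mathbf b'\|\le2\gamma$. Their balls then meet, so $\underline f(\mathbf b)\le\overline f(\mathbf b')$. Hence every $f$ errs on at least one of $(\mathbf b,+1)$ and $(\mathbf b',-1)$. By (1),
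$$E(f;\mathbf b,\mathbf b'):=\phi(\underline f(\mathbf b))+\phi(-\overline f(\mathbf b'))-s\ \ge\ \sigma(\underline f(\mathbf b))-s\ \ge\ 0 .$$

When $\phi$ is graded, fix $\theta>\tau$ with $\phi(\theta)>0$, and set
$$\mu=\min\Big\{\phi(\theta),\ \min_{t\in[\theta,+\infty]}\sigma(t)-s\Big\}>0 .$$
For conflicting $\mathbf b,\mathbf b'$ and any $\mathbf c\in\mathcal X$, we then have
$$E(f;\mathbf b,\mathbf b')<\mu\implies\underline f(\mathbf b)>-\theta,\qquad\quad \phi(-\overline f(\mathbf c))<\mu\implies\overline f(\mathbf c)<-\theta.\tag{3}$$

### A.1 A line of conflicting pairs

The following construction embeds a one-dimensional problem in $\mathcal X$ at any radius.

**Lemma 13.** *There are a vector $\boldsymbol\zeta\ne0$ and points $\mathbf z_p=p\boldsymbol\zeta$, $\mathbf x_p^+$, $\mathbf x_p^-$ in $\mathcal X$, for $p\in[0,1]$, with the following properties. Write $u_p(f)=\underline f(\mathbf x_p^+)$ and $v_p(f)=\overline f(\mathbf x_p^-)$.*

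1. *$\|\mathbf x_p^\pm-\mathbf z_p\|=\gamma$. Hence $\mathbf x_p^+$ and $\mathbf x_p^-$ conflict, and $u_p(f)\le f(\mathbf z_p)\le v_p(f)$.*
2. *For all $\alpha,\beta\in\mathbb R$ and $\epsilon>0$, some $f\in\mathcal H$ has both $u_p(f)$ and $v_p(f)$ within $\epsilon$ of $\alpha p+\beta$ for every $p$.*

**Proof.** The dual norm $\|\cdot\|_*$ is convex and homogeneous, so it is differentiable at some $\mathbf e$ with $\|\mathbf e\|_*=1$. Its gradient $\boldsymbol\xi$ at $\mathbf e$ satisfies $\|\boldsymbol\xi\|=\mathbf e\cdot\boldsymbol\xi=1$. Choose $\boldsymbol\zeta$ with $\mathbf e\cdot\boldsymbol\zeta=0$ and $\|\boldsymbol\zeta\|=1-\gamma$. Set $\mathbf x_p^\pm=p\boldsymbol\zeta\pm\gamma\boldsymbol\xi$, which gives Part 1.

Since $\boldsymbol\xi$ and $\boldsymbol\zeta$ are linearly independent, there is $\mathbf e'$ with $\mathbf e'\cdot\boldsymbol\zeta=1$ and $\mathbf e'\cdot\boldsymbol\xi=0$. For $g(\mathbf x)=(K\mathbf e+\alpha\mathbf e')\cdot\mathbf x+\beta$, the values $u_p(g)$ and $v_p(g)$ are
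$$\alpha p+\beta\mp\gamma\big(\|K\mathbf e+\alpha\mathbf e'\|_*-K\big).$$
As $K\to\infty$, the term in parentheses tends to $\alpha\,\mathbf e'\cdot\boldsymbol\xi=0$. Fix a large $K$ and approximate $g$ uniformly by a member of $\mathcal H$. ∎

We call $p$ a *site*. Its *positive example* is $(\mathbf x_p^+,+1)$ and its *negative example* is $(\mathbf x_p^-,-1)$. We write $E_p(f)=E(f;\mathbf x_p^+,\mathbf x_p^-)$. A function *realizes* $+$ at $p$ if $u_p(f)>0$, and it realizes $-$ at $p$ if $v_p(f)<0$.

If $\mathcal H$ realizes every labeling of $n$ sites, then it shatters the corresponding $n$ points $\mathbf z_p$. When exchanging labels, we also swap $\mathbf x_p^+$ and $\mathbf x_p^-$. This preserves both parts of Lemma 13.

### A.2 Proof of Theorem 6

The negation of the first assertion of the theorem is the following weakening of (C).

> **(C′)** For every sample, there are functions $f\in\mathcal H$ with surrogate risk arbitrarily close to the infimum such that $f-t$ is optimal for some $t\in\mathbb R$.

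**Lemma 14.** *Let $\phi$ be graded, and assume (C′). Let $P,N\subset\mathcal X$ be finite. Let $(\mathbf b_j,\mathbf b_j')$, $1\le j\le k$, be conflicting pairs, and put $B=\{\mathbf b_j\}$ and $B'=\{\mathbf b_j'\}$. Suppose that $\mathcal H$ separates $(P,N\cup B')$ and that some $g\in\mathcal H$ satisfies*
$$\sum_{j=1}^kE(g;\mathbf b_j,\mathbf b_j')+\sum_{\mathbf c\in N}\phi(-\overline g(\mathbf c))<\mu.\tag{4}$$
*Then $\mathcal H$ separates $(P\cup B,N)$.*

**Proof.** Give weight $1$ to each $(\mathbf b_j,+1)$, each $(\mathbf b_j',-1)$ and each $(\mathbf c,-1)$ with $\mathbf c\in N$. Give weight $\lambda$ to each $(\mathbf a,+1)$ with $\mathbf a\in P$. By (4), we can choose $\lambda>0$ so small that $g$ has surrogate risk below $ks+\mu$.

The pairs contribute at least $k$ to the adversarial risk of any function, and a separator of $(P,N\cup B')$ has risk exactly $k$. Hence every optimal function is correct on $P$ and on $N$.

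By (C′), some $f$ has surrogate risk below $ks+\mu$ and has $f-t$ optimal for some $t$. Optimality gives $\underline f>t$ on $P$ and $\overline f<t$ on $N$. The bound on the surrogate risk, together with (3), gives $\underline f>-\theta$ on $B$ and $\overline f<-\theta$ on $N$. Thus $f-\min\{t,-\theta\}$ separates $(P\cup B,N)$. ∎

**Proof of Theorem 6.** Assume (C′), and fix $n\ge1$. We show that $\mathcal H$ shatters $n$ points. Choose first $\epsilon>0$ and then $L>1$ such that
$$\phi(\tau-2\epsilon)+\phi(-\tau-2\epsilon)<s+\mu/n,\qquad \phi(\epsilon(L-1)-\tau)<\mu/n .$$
Consider the sites $p_i=L^{-i}$, $1\le i\le n$. For each $k\le n$, Lemma 13 gives $g_k\in\mathcal H$ with $u_p(g_k)$ and $v_p(g_k)$ within $\epsilon$ of $\tau-\epsilon p/p_k$. At $p_i$ with $i\ge k$, both values lie within $2\epsilon$ of $\tau$. At $p_i$ with $i<k$, both are at most $\tau-\epsilon(L-1)$. Therefore
$$E_{p_i}(g_k)<\mu/n\quad(i\ge k),\qquad\phi(-v_{p_i}(g_k))<\mu/n\quad(i<k).$$

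Suppose that $\mathcal H$ realizes a labeling $y_1,\dots,y_n$ with $y_k=\dots=y_n=-$. Apply Lemma 14 with $g=g_k$, with the pairs $(\mathbf x^+_{p_i},\mathbf x^-_{p_i})$ for $i\ge k$, and with
$$P=\{\mathbf x^+_{p_i}:i<k,\ y_i=+\},\qquad N=\{\mathbf x^-_{p_i}:i<k,\ y_i=-\}.$$
It follows that $\mathcal H$ realizes the labeling in which $y_k,\dots,y_n$ are changed to $+$. Exchanging labels shows that a suffix of $+$ signs can likewise be changed to $-$ signs.

Every labeling is obtained from a constant one by reversing a constant suffix at each sign change, from left to right. So all $2^n$ labelings are realized. Since $n$ is arbitrary, the VC dimension is infinite, a contradiction. Hence (C′) fails, and so does (C). ∎

### A.3 A property of strictly graded losses

In Appendix A.2, condition (4) was met by nearly affine functions. The other negative results need it for complicated labelings. We will obtain it by rescaling approximate surrogate minimizers.

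**Lemma 15.** *Let $\phi$ be strictly graded. There are $\eta\in(\frac12,1)$ and $t_0\in(0,\infty)$ with $C_\eta(t_0)=C_\eta^*$ such that the following holds. For conflicting $\mathbf b,\mathbf b'$, put*
$$D(f;\mathbf b,\mathbf b')=\eta\phi(\underline f(\mathbf b))+(1-\eta)\phi(-\overline f(\mathbf b'))-C^*_\eta\ \ge\ 0 .$$
*For each $\epsilon>0$ there are $K,\nu>0$, depending only on $\phi$ and $\epsilon$, such that for every $f\in\mathcal H$ the function $g=\tau+K(f-t_0)\in\mathcal H$ satisfies*
$$D(f;\mathbf b,\mathbf b')<\nu\implies E(g;\mathbf b,\mathbf b')<\epsilon,\qquad\quad \overline f(\mathbf c)<0\implies\phi(-\overline g(\mathbf c))<\epsilon .$$

**Proof.** For all $\eta>\frac12$ close enough to $\frac12$ and all $|t|\ge\theta$,
$$C_\eta(t)\ge(1-\eta)\sigma(t)\ge(1-\eta)(s+\mu)>s/2\ge C_\eta^*.$$
For such $\eta$, all minimizers of $C_\eta$ on $[-\infty,+\infty]$ lie in $(-\theta,\theta)$. The map $\eta\mapsto C^*_\eta$ is concave, so we can choose such an $\eta$ at which it is differentiable. Its derivative there equals $\phi(t)-\phi(-t)$ for every minimizer $t$. This expression is strictly decreasing on $[-\theta,\theta]$, so the minimizer $t_0$ is unique.

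Since $C_\eta(|t|)\le C_\eta(t)$, we have $t_0\ge0$. Moreover $t_0\ne0$, because either $C_\eta(0)=\phi(0)>s/2$ or $C_\eta'(0)=(2\eta-1)\phi'(0)<0$.

Given $\epsilon$, choose $K>0$ with $\phi(Kt_0-\tau)<\epsilon$. This gives the second implication. Next choose $\omega>0$ with $\phi(\tau-K\omega)+\phi(-\tau-K\omega)<s+\epsilon$, and put
$$\nu=\inf_{|t-t_0|\ge\omega}C_\eta(t)-C_\eta^*>0 .$$
If $D(f;\mathbf b,\mathbf b')<\nu$, then (1) places both $\underline f(\mathbf b)$ and $\overline f(\mathbf b')$ within $\omega$ of $t_0$. This gives the first implication. ∎

### A.4 Proof of Theorem 7

For disjoint finite sets of sites $S$ and $S'$, let $(S\mid S')$ denote the labeling that is $+$ on $S$ and $-$ on $S'$. A function *misses* a site if it does not realize the label there.

The next lemma gives two realizable labelings whose union is far from realizable. It uses Ramsey's theorem (Ramsey, 1930): every finite coloring of the $k$-subsets of an infinite set is constant on the $k$-subsets of some infinite subset. Counting alternations along a homogeneous sequence is a standard technique in model theory (Simon, 2015).

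**Lemma 16.** *Let $\mathcal H$ have finite VC dimension. After possibly exchanging labels, there are disjoint sets of sites $A,B,N$, of total size $n\ge1$, such that*

1. *$\mathcal H$ realizes both $(A\mid B\cup N)$ and $(B\mid A\cup N)$;*
2. *every $f\in\mathcal H$ misses at least $n/16$ sites of $(A\cup B\mid N)$.*

**Proof.** Color each set of $k$ sites, listed in increasing order, by the set of words in $\{+,-\}^k$ that $\mathcal H$ realizes on it. Ramsey's theorem gives infinite sets $S_1\supset S_2\supset\cdots$ such that all $k$-subsets of $S_k$ have the same color $\mathcal L_k$. Let $\mathcal L$ consist of the empty word and the words of all the $\mathcal L_k$.

The set $\mathcal L$ is closed under taking subwords, that is, under deleting letters. By Lemma 13, it contains every word with at most one sign change. It omits some word, because the VC dimension is finite.

Let $w^{(m)}$ be the word obtained by repeating each letter of $w$ exactly $m$ times. Call $w$ *thick* if $w^{(m)}\in\mathcal L$ for all $m\ge1$. Subwords of thick words are thick, and the words $+-$ and $-+$ are thick. Sufficiently long alternating words are not thick, since they contain the omitted word. Let $r\ge2$ be the largest length for which both alternating words are thick.

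Some alternating word of length $r+1$ is not thick. Hence no alternating word of length at least $r+2$ is thick. Since $2r-1\ge r+1$, some alternating word $w$ of length $2r-1$ is not thick. After exchanging labels if necessary, its middle letter is $-$.

Deleting $j$ letters from $w$ leaves a word that contains an alternating subword of length at least $2r-1-2j$. If the result is thick, then $j\ge1$ and $2r-1-2j\le r+1$. Therefore
$$j\ge\max\{1,(r-2)/2\}\ge r/4.\tag{5}$$

Choose $m$ so large that $(w')^{(m)}\notin\mathcal L$ for every subword $w'$ of $w$ that is not thick. Let $n=2m(2r-1)$. Take $n$ sites from $S_n$, divide them into consecutive blocks of size $2m$, and label the blocks by $w$. Let $N$ be the negative sites. Let $A$ and $B$ be the positive sites to the left and to the right of the middle block, respectively.

The first $r$ letters of $w$ form a thick word $w_1$ that ends in $-$. The labeling $(A\mid B\cup N)$ is a subword of $w_1^{(n)}$, so it is realized. The same argument applied to the last $r$ letters shows that $(B\mid A\cup N)$ is realized. This proves Part 1.

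Given $f\in\mathcal H$, keep the blocks in which $f$ realizes the label at $m$ or more sites. They form a subword $w'$ of $w$ with $(w')^{(m)}\in\mathcal L$, so $w'$ is thick. By (5), at least $r/4$ blocks were not kept. Thus $f$ misses at least $mr/4\ge n/16$ sites. ∎

**Proof of Theorem 7.** Put $\epsilon=\mu/400$, and take $\eta,t_0,K,\nu$ from Lemma 15. Let $\sigma_0=\sigma(t_0)\ge s>0$, and define
$$\kappa=\min\Big\{\frac13,\frac{\nu}{600\sigma_0}\Big\},\qquad \Lambda=\sup\big\{\phi(\tau+K(u-t_0)):u\in\mathbb R,\ \phi(u)\le600\sigma_0\big\},$$
$$\lambda=\min\Big\{1,\frac{\epsilon}{1+\Lambda}\Big\},\qquad c_\phi=\min\Big\{\frac\kappa{200},\frac\lambda{400}\Big\}.$$
Here $\Lambda<\infty$, because either $\phi$ is bounded or the constraint bounds $u$ from below. All these constants depend only on $\phi$.

Suppose that the theorem fails for $\mathcal H$. Then, for every sample of total weight $M$, there are functions whose surrogate risk is arbitrarily close to the infimum and whose excess adversarial risk is below $c_\phi M$. Take $A,B,N,n$ from Lemma 16.

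*Step 1: a function that is nearly constant on most of $B$.* At each site of $B$, give the positive and negative examples weights $\eta$ and $1-\eta$. At each site of $A\cup N$, give them weights $\kappa$ and $2\kappa$. The total weight is at most $n$.

Each site contributes at least its smaller weight to the adversarial risk. A function realizing $(B\mid A\cup N)$ attains this bound at every site. Hence each site of $N$ with $v_p(f)\ge0$ adds at least $\kappa$ to the excess adversarial risk of $f$.

The constant function $t_0$ has surrogate risk at most $|B|C^*_\eta+2\kappa\sigma_0n$. We can therefore choose $f\in\mathcal H$ with excess adversarial risk below $c_\phi n$ and with
$$\sum_{p\in B}D(f;\mathbf x_p^+,\mathbf x_p^-)+\kappa\sum_{p\in A}\phi(u_p(f))\le3\kappa\sigma_0n .$$
Discard the following sites:

- those of $B$ with $D(f;\mathbf x_p^+,\mathbf x_p^-)\ge\nu$, of which there are at most $3\kappa\sigma_0n/\nu\le n/200$;
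- those of $A$ with $\phi(u_p(f))>600\sigma_0$, of which there are at most $n/200$;
- those of $N$ with $v_p(f)\ge0$, of which there are at most $c_\phi n/\kappa\le n/200$.

Let $A_1,B_1,N_1$ be the remaining sets. By Lemma 15 and the choice of $\lambda$, the function $g=\tau+K(f-t_0)$ satisfies
$$\lambda\phi(u_p(g))\le\epsilon\ \text{ on }A_1,\qquad E_p(g)\le\epsilon\ \text{ on }B_1,\qquad\phi(-v_p(g))\le\epsilon\ \text{ on }N_1.\tag{6}$$

*Step 2: an approximate union.* Form a second sample. Give weight $\lambda$ to the positive examples of $A_1$, weight $1$ to the negative examples of $N_1$, and weight $1$ to both examples at each site of $B_1$. The total weight is at most $2n$. The minimal adversarial risk is $|B_1|$, and any function realizing $(A\mid B\cup N)$ attains it. By (6), the surrogate risk of $g$ is at most $|B_1|s+\epsilon n$.

We can therefore choose $h\in\mathcal H$ with adversarial risk below $|B_1|+2c_\phi n$ and with
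$$\sum_{p\in B_1}E_p(h)+\sum_{p\in N_1}\phi(-v_p(h))\le2\epsilon n .$$
The sites of $B_1$ contribute at least $|B_1|$ to the adversarial risk. So $u_p(h)\le0$ at no more than $2c_\phi n/\lambda\le n/200$ sites of $A_1$. Also, at most $2\epsilon n/\mu=n/200$ terms in the last display are $\mu$ or larger.

At all other sites, we have $u_p(h)>0>-\theta$ on $A_1$ and, by (3), $u_p(h)>-\theta$ on $B_1$ and $v_p(h)<-\theta$ on $N_1$. Counting the sites discarded in Step 1, the function $h+\theta\in\mathcal H$ misses at most $5n/200<n/16$ sites of $(A\cup B\mid N)$. This contradicts Lemma 16. ∎

### A.5 Proof of Theorem 9 and Theorem 10

**Proof of Theorem 9.** Here $s=\phi(-\infty)\ge\phi(0)>0$. The function $u\mapsto1-\phi(-u)/s$ is continuous and non-increasing on $[0,\infty)$. It is below $\frac12$ at $0$ and tends to $0$ at infinity. Hence there is a symmetric real random variable $T$ with
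$$\Pr(T\ge u)=1-\frac{\phi(-u)}s\quad(u>0),\qquad\Pr(T=0)=\frac{2\phi(0)-s}{s}.$$
For $u\le0$, symmetry gives $s\Pr(T\ge u)=\phi(u)$. For $u>0$, we have $s\Pr(T\ge u)=s-\phi(-u)\le\phi(u)$. Since $T$ and $-T$ have the same law, it follows for both labels that
$$\tilde\phi(f,\mathbf x,y)\ge s\,\mathbb E_T[\ell_\gamma(f-T,\mathbf x,y)].$$
Every function $f-T$ belongs to $\mathcal H$. Taking expectations over $(\mathbf x,y)$ and isolating the event $T=0$ gives
$$\mathcal R_{\tilde\phi}(f)\ge s\,\mathcal R^*_{\ell_\gamma,\mathcal H}+(2\phi(0)-s)\,\Delta\mathcal R_{\ell_\gamma}(f).\tag{7}$$

Conversely, $\tilde\phi(\alpha f,\mathbf x,y)$ is at most $s$, and it tends to $0$ as $\alpha\to\infty$ whenever $\ell_\gamma(f,\mathbf x,y)=0$. Dominated convergence gives $\mathcal R^*_{\tilde\phi,\mathcal H}\le s\,\mathcal R_{\ell_\gamma}(f)$ for every $f\in\mathcal H$. Together with (7), this proves the identity of the minimal risks and the bound (2).

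Finally, take one input with equally likely labels and $f=0$. The two excess risks are $\frac12$ and $\phi(0)-s/2$, so (2) is an equality. ∎

**Proof of Theorem 10.** *Part 1.* Let $\pi(t)=\max\{-\tau,\min\{\tau,t\}\}$ and $\psi=\phi\circ\pi$. Since $\phi(\tau)=0$ and $\phi(-\tau)=s$, the loss $\psi$ is saturating, with $\psi(-\infty)=s$ and $\psi(0)=\phi(0)$. Moreover $\psi\le\phi$, and $\mathcal R_{\tilde\psi}(f)=\mathcal R_{\tilde\phi}(\pi\circ f)$ with $\pi\circ f\in\mathcal H$. So the two surrogates have the same minimal risk, and $\Delta\mathcal R_{\tilde\psi}\le\Delta\mathcal R_{\tilde\phi}$. Now apply Theorem 9 to $\psi$.

*Part 2.* Neither $0$ nor $\pm\infty$ minimizes $\sigma$. Hence there are $\epsilon>0$ and $0<t_1<t_2<\infty$ such that $\sigma(t)<s+\epsilon$ implies $t_1\le|t|\le t_2$. Fix $0<p<t_1/t_2$, and label the sites $0,p,1$ by $-,+,+$. At each site, give weight $1+\kappa$ to the example with that label and weight $1$ to the other example. Choose $\kappa>0$ so small that the constant function $\tau$ has surrogate risk below $3s+\epsilon$.

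By Lemma 13 this labeling is realizable, so every optimal function realizes it. If (C) held, some optimal affine $f$ would have surrogate risk below $3s+\epsilon$. By (1), we would have $\sigma(f(\mathbf z_q))<s+\epsilon$ for $q\in\{0,p,1\}$. Then $f(\mathbf z_0)<0$, $f(\mathbf z_p)\ge t_1$ and $f(\mathbf z_1)\le t_2$. This is impossible, because
$$f(\mathbf z_p)=(1-p)f(\mathbf z_0)+pf(\mathbf z_1)\le pt_2<t_1.\qquad∎$$

### A.6 Proof of Theorem 12

**Lemma 17.** *Let $\phi$ be strictly graded, and assume (C). Let $P,N\subset\mathcal X$ be finite, and let $\mathbf b,\mathbf b'$ conflict.*

1. *If $\mathcal H$ separates $(\{\mathbf b\},N)$ and $(P,N\cup\{\mathbf b'\})$, then it separates $(P\cup\{\mathbf b\},N)$.*
2. *If $\mathcal H$ separates $(P,\{\mathbf b'\})$ and $(P\cup\{\mathbf b\},N)$, then it separates $(P,N\cup\{\mathbf b'\})$.*

**Proof.** Part 2 follows from Part 1 by exchanging labels. For Part 1, apply Lemma 15 with $\epsilon=\mu/(|N|+1)$. Give weight $\eta$ to $(\mathbf b,+1)$, weight $1-\eta$ to $(\mathbf b',-1)$, and weight $\lambda$ to each $(\mathbf c,-1)$ with $\mathbf c\in N$. Choose $\lambda>0$ so small that the constant function $t_0$ has surrogate risk below $C_\eta^*+\nu$.

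The pair contributes at least $1-\eta$ to the adversarial risk, and a separator of $(\{\mathbf b\},N)$ has risk exactly $1-\eta$. So every optimal function is correct on $N$. By (C), there is $f\in\mathcal H$ with $\overline f<0$ on $N$ and $D(f;\mathbf b,\mathbf b')<\nu$. The function $g$ of Lemma 15 then satisfies (4) with $k=1$, and Lemma 14 applies. ∎

**Proof of Theorem 12.** Suppose that some feasible pair $(P,N)$ is not separated, and choose one with $|P|+|N|$ minimal. Both sets are nonempty, because $\mathcal H$ contains the constants. They are not both singletons, because an affine function strictly separates two disjoint closed balls and can be approximated in $\mathcal H$. After exchanging labels if necessary, $|P|\ge2$.

Choose $\mathbf b\in P$ and $\mathbf c\in N$ at minimal distance $L>2\gamma$. Put $P'=P\setminus\{\mathbf b\}$, and let $\mathbf x_t=\mathbf c+\frac tL(\mathbf b-\mathbf c)\in\mathcal X$ for $t\in[0,L]$. We claim that, for $0<t<L$,
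$$\operatorname{dist}(\mathbf x_t,N)\ge t,\qquad\operatorname{dist}(\mathbf x_t,P')>L-t.\tag{8}$$
The first inequality follows from $\operatorname{dist}(\mathbf b,N)=L$, and it also holds at $t=L$. For the second, suppose that $\mathbf a\in P$ has $\|\mathbf a-\mathbf x_t\|\le L-t$. Then
$$L\le\|\mathbf a-\mathbf c\|\le\|\mathbf a-\mathbf x_t\|+\|\mathbf x_t-\mathbf c\|\le L .$$
Equality holds throughout, and strict convexity forces $\mathbf a=\mathbf b$.

Let $I^-$ be the set of $t$ for which $\mathcal H$ separates $(P',N\cup\{\mathbf x_t\})$. Let $I^+$ be the set of $t$ for which it separates $(P'\cup\{\mathbf x_t\},N)$. These sets have three properties.

(a) *All small $t>0$ lie in $I^-$.* By minimality, some $f\in\mathcal H$ separates $(P',N)$. The function $\overline f$ is continuous and is negative at $\mathbf x_0=\mathbf c$.

(b) *If $t\in I^-$ and $0<t\le L-2\gamma$, then $t+2\gamma\in I^+$.* By (8), the pair $(\{\mathbf x_{t+2\gamma}\},N)$ is feasible. It is smaller than $(P,N)$, so it is separated. Apply Part 1 of Lemma 17 to the conflicting points $\mathbf x_{t+2\gamma}$ and $\mathbf x_t$.

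(c) *If $t\in I^+$, $0<t'\le L-2\gamma$ and $|t-t'|\le2\gamma$, then $t'\in I^-$.* By (8), the pair $(P',\{\mathbf x_{t'}\})$ is feasible. It is smaller than $(P,N)$, so it is separated. Apply Part 2 of Lemma 17 to the conflicting points $\mathbf x_t$ and $\mathbf x_{t'}$.

By (b) and (c), if $t\in I^-\cap(0,L-2\gamma]$, then $\min\{t+2\gamma,L-2\gamma\}\in I^-$. Starting from (a), we reach $L-2\gamma\in I^-$ in finitely many steps, since $\gamma>0$. Then (b) gives $L\in I^+$, which says that $\mathcal H$ separates $(P,N)$. This contradiction proves the first assertion.

For the second assertion, fix $f\in\mathcal H_{\rm all}$ and $\epsilon>0$. Let $S_\pm$ be the set of interior points $\mathbf x$ of $\mathcal X$ with $\ell_\gamma(f,\mathbf x,\pm1)=0$. These sets are coanalytic, and hence measurable for the completed distribution. By inner regularity, there are compact sets $K_\pm\subset S_\pm$ such that $(K_+\times\{+1\})\cup(K_-\times\{-1\})$ has probability at least $1-\mathcal R_{\ell_\gamma}(f)-\epsilon$.

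No point of $K_+$ conflicts with a point of $K_-$. By compactness, there is $\omega\in(0,\gamma)$ such that the closed $\omega$-neighborhoods $U_\pm$ of $K_\pm$ lie in $\mathcal X$ and are more than $2\gamma$ apart. The open $\gamma$-balls centered in $U_\pm$ cover the closed $\gamma$-neighborhood of $K_\pm$, which is compact. The centers of finite subcovers form a feasible pair, so some $h\in\mathcal H$ separates them. This $h$ has $\underline h>0$ on $K_+$ and $\overline h<0$ on $K_-$. Hence $\mathcal R_{\ell_\gamma}(h)\le\mathcal R_{\ell_\gamma}(f)+\epsilon$. Since $f$ and $\epsilon$ are arbitrary and $\mathcal H\subset\mathcal H_{\rm all}$, the two minimal risks are equal. ∎
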